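\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\two{{I\!I}}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cH{\mathcal H}
\def\Lip{\mathrm{Lip}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}

\title{The range of the value of Markov chain games with incomplete information on both sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum Markov chain game, each player privately observes one of two independent finite Markov chains. Gensbittel and Renault proved that the limit value exists, but no formula for it is known in general. We ask what this value can be if we prescribe only the long-run frequencies of the payoff-relevant labels in each recurrence class. We find its infimum and supremum over all recurrent aperiodic chains with these frequencies, the number of states being unrestricted, as well as the four mixed extrema over the two chains. Each one solves the Mertens-Zamir system of an explicit function built from one-stage games. A moving state can be worth less to a player than a constant one: in the worst case he can only hide his trajectory among independent decoys, and the concave hull is replaced by a supremum over Kingman's paintboxes. When each chain has a single class, the infimum is guaranteed by a strategy which does not depend on the transition matrices. We also find the limit of the values for two long randomly labelled cycles of coprime lengths.

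\medskip
\noindent{\it Key words:} repeated games; incomplete information; Markov chain; non revealing game; Mertens-Zamir system; Kingman simplex; Bernstein polynomials.
\end{abstract}

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, a state is drawn once according to a law $p$ and told to Player 1. His long-run payoff is $\cav u(p)$, where $u$ is the value of the one-stage game in which nobody is informed. When both players hold independent private information, Mertens and Zamir \cite{MZ} showed that the limit value is the solution $MZ(u)$ of a pair of functional equations. In both cases the answer can be read from one-stage games.

This feature is lost when the states move. Renault \cite{R} and Neyman \cite{Ney} proved that the value exists when one player observes a Markov chain. Gensbittel and Renault \cite{GR} treated two independent chains, one for each player, and obtained the limit value as $MZ(\hat v)$. Here $\hat v$ is itself the limit value of a dynamic game, in which the players must keep their recurrence classes secret. Computing it is hard already for one chain with two states, see H\"orner {\it et al.} \cite{HRSV} and Bressaud and Quas \cite{BQ}.

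By \cite{GR}, the initial laws matter only through the limit behavior of the chains. We ask how far the same is true of the transition matrices. Suppose that payoffs depend on the states through finitely many labels, and that we know how often each label occurs in each recurrence class. {\it Which limit values are compatible with these frequencies?}

Take one informed player and one class, with frequencies $p$. His best case is that of independent draws, since he can then use his information at no future cost. One might expect the worst case to be a label which almost never changes, with value close to $\cav u(p)$. We show that the exact lower bound is instead
\begin{equation}\label{intro}
\sup_{n\ge 1}\ \max_{w\in\Delta(\{1,\dots,n\})}\ \E\, u\Big(\sum_{z=1}^n w(z)\delta_{\alpha_z}\Big),\qquad \alpha_1,\alpha_2,\dots \text{ i.i.d. with law } p .
\end{equation}
Equal weights give the Bernstein polynomials of $u$. The number \eqref{intro} is what the player gets by simulating $n-1$ independent copies of his chain and concealing only which of the $n$ trajectories is the true one. It can be strictly smaller than $\cav u(p)$.

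Our main result, Theorem \ref{main}, covers two informed players and any number of classes. It gives all the iterated infima and suprema of the limit value over recurrent aperiodic chains with prescribed frequencies. The number of states is not bounded. It is enough, however, to use chains which record only the class and the last few labels. If one allows only first order chains on the labels, our infimum and supremum remain valid bounds, but we do not claim that they are sharp.

The closest earlier work is that of P\c{e}ski and Toikka \cite{PT}. For one informed player and a fixed state space, they characterize when one ergodic chain is better than another in all games. This is a partial order, and it does not give the worst case for a given game. Lehrer and Shaiderman \cite{LS} characterize when the long-run value of Markovian persuasion reaches $\cav u$. Slowly moving chains with a given generator are studied in \cite{CRRV}. To our knowledge, even the one-sided formula \eqref{intro} is new.

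Several of our tools have a history. The random measures in \eqref{intro} are Kingman's paintboxes \cite{K} with independent colors. Placing the true state among independent samples is the device of Dughmi and Xu \cite{DX} for static persuasion. Our unfavorable chains are inspired by Rudolph's systems with minimal self-joinings \cite{Rud} and by Glasner's quasi-factors \cite{G}, although we use no result from ergodic theory.

The model and the results are in Section 2, and Section 3 collects the facts that we borrow. Section 4 gives examples and outlines the argument. Section 5 studies decoy strategies. Section 6 shows that they cannot be improved, and proves the main theorem. Section 7 lists open questions. The Appendix contains the construction of the unfavorable chains and the proofs of the two other theorems.

\section{Model}

The set of probabilities on a finite set $Z$ is denoted by $\Delta(Z)$ and carries the $L^1$-norm $\|\cdot\|$. We fix finite sets of actions $I,J$, of labels $A,B$ and of classes $R,S$. We also fix a payoff function $g:A\times B\times I\times J\to[-1,1]$, extended multilinearly, and frequencies $p_r\in\Delta(A)$ for $r\in R$ and $q_s\in\Delta(B)$ for $s\in S$.

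\begin{defi}
An element of $\cM$ is a Markov matrix $M$ on some finite set $K$, together with a label map $K\to A$, such that all states are recurrent and aperiodic, the recurrence classes are indexed by $R$, and the label has law $p_r$ under the invariant law of class $r$. It has {\rm finite order} if, for some $m$, the state consists of the class and the last $m$ labels. The set $\cN$ is defined in the same way from $B$, $S$ and $(q_s)$.
\end{defi}

Let $M\in\cM$, $N\in\cN$, $\lambda\in\Delta(R)$ and $\mu\in\Delta(S)$. Let $(k_t)$ and $(l_t)$ be independent stationary chains with matrices $M$ and $N$, whose classes $r$ and $s$ have laws $\lambda$ and $\mu$. Their labels are $a_t$ and $b_t$. At stage $t$, Player 1 learns $k_t$, Player 2 learns $l_t$, and they simultaneously choose $i_t\in I$ and $j_t\in J$. The history of actions $h_t=(i_1,j_1,\dots,i_t,j_t)$ is public. Player 1 receives $g(a_t,b_t,i_t,j_t)$ from Player 2, and payoffs are not observed. This is the game of \cite{GR}. We write $\gamma_T(\sigma,\tau)$ for the expected average payoff over $T$ stages, and $v^{M,N}(\lambda,\mu)$ for the limit of the $T$-stage values.

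Our formulas use four one-stage games. Let
\[X=\Big\{x\in\Delta(I)^{R\times A}:\ \sum_a p_r(a)x^{r,a}\text{ does not depend on } r\Big\},\]
and put $(\lambda\cdot x)(a,i)=\sum_r\lambda_rp_r(a)x^{r,a}(i)$. Define $Y$ and $\mu\cdot y$ likewise. Write $G(\cdot,\cdot)$ for the expectation of $g$ under the product of a law on $A\times I$ and a law on $B\times J$. For $\pi\in\Delta(A)$ and $\chi\in\Delta(B)$, set
\begin{align*}
u(\pi,\chi)&=\max_{x\in\Delta(I)}\min_{y\in\Delta(J)}G(\pi\otimes x,\chi\otimes y),&
u_I(\lambda,\chi)&=\max_{x\in X}\min_{y\in\Delta(J)}G(\lambda\cdot x,\chi\otimes y),\\
u_\two(\pi,\mu)&=\max_{x\in\Delta(I)}\min_{y\in Y}G(\pi\otimes x,\mu\cdot y),&
u_{I,\two}(\lambda,\mu)&=\max_{x\in X}\min_{y\in Y}G(\lambda\cdot x,\mu\cdot y).
\end{align*}
The subscripts indicate who may use his label, subject to hiding his class.

\begin{defi}
Let $W(\lambda)$ be the set of finitely supported probabilities on $R\times\N^*$ with first marginal $\lambda$. Let $(\alpha_z)_{z\in R\times\N^*}$ be independent, with $\alpha_{(r,n)}$ of law $p_r$. For $w\in W(\lambda)$ and continuous $f:\Delta(A)\to\mathbb R$, put
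\[P_w=\sum_z w(z)\delta_{\alpha_z},\qquad D_If(\lambda)=\sup_{w\in W(\lambda)}\E f(P_w).\]
Define $W(\mu)$ and $Q_w\in\Delta(B)$ in the same way from $(q_s)$, and put $D_\two f(\mu)=\inf_{w\in W(\mu)}\E f(Q_w)$ for continuous $f:\Delta(B)\to\mathbb R$.
\end{defi}

We call $D_I$ and $D_\two$ the {\it decoy envelopes}. On a function of two variables, $D_I$ acts on the first and $D_\two$ on the second. The operator $MZ$, recalled in Section 3, acts on functions of $(\lambda,\mu)$.

\begin{thm}\label{main}
Let $M$ range over $\cM$ and $N$ over $\cN$. At every $(\lambda,\mu)$, the numbers $v^{M,N}$ form an interval, and
\begin{align}
\inf_M\inf_N v^{M,N}&=MZ(D_Iu_\two),&\sup_M\sup_N v^{M,N}&=MZ(D_\two u_I),\label{f1}\\
\sup_N\inf_M v^{M,N}&=MZ(D_ID_\two u),&\inf_M\sup_N v^{M,N}&=MZ(D_\two D_Iu),\label{f2}\\
\sup_M\inf_N v^{M,N}&=MZ(u_{I,\two}),&\inf_N\sup_M v^{M,N}&=MZ(u_{I,\two}).\label{f3}
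\end{align}
These six equalities also hold if $M$ and $N$ range only over chains of finite order.
\end{thm}

In \eqref{f3} each player chooses his own chain, and independent draws are optimal. In \eqref{f2} each player chooses the chain of his opponent, and the result parallels the maxmin $\cav_I\vex_\two u$ and the minmax $\vex_\two\cav_Iu$ of \cite{AM}.

In the next two theorems $R$ and $S$ are singletons, and the frequencies are written $p$ and $q$. The variables $\lambda,\mu$ then disappear and the operator $MZ$ can be erased from Theorem \ref{main}. First, the lower bound can be obtained without knowing the dynamics.

\begin{thm}\label{universal}
Assume $|R|=|S|=1$. Player 1 has a strategy $\sigma$, which is built from $g,p,q$ alone and observes only his labels, such that for all $M\in\cM$ and $N\in\cN$,
\[\liminf_{T\to\infty}\ \inf_\tau\gamma_T(\sigma,\tau)\ge D_Iu_\two .\]
\end{thm}

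Secondly, periodic chains provide a counterpart of the Mertens-Zamir value between the two numbers in \eqref{f2}. The Kingman simplex
\[\nabla=\Big\{w:\ w(1)\ge w(2)\ge\dots\ge0,\ \sum_z w(z)\le1\Big\}\]
is compact for the $\ell^2$-norm. The decreasing rearrangement of a finitely supported probability $x$ is denoted by $x^\downarrow\in\nabla$. On $\Delta(\{1,\dots,n\})\times\Delta(\{1,\dots,m\})$, put $U(x,y)=\E\,u(P_x,Q_y)$ with $P_x$ and $Q_y$ independent.

\begin{thm}\label{cycles}
Assume $|R|=|S|=1$.

\noindent (a) There is a continuous function $V$ on $\nabla\times\nabla$ such that $MZ(U)(x,y)=V(x^\downarrow,y^\downarrow)$ for all $n,m,x,y$. It satisfies $D_ID_\two u\le V(0,0)\le D_\two D_Iu$.

\noindent (b) Let the chains be the rotations $\theta\mapsto\theta+1$ of $\Z_n$ and $\Z_m$, with uniform initial laws. Let the labels of their states be drawn independently according to $p$ and $q$, and be known to both players. As $n,m\to\infty$ with $\gcd(n,m)=1$, the limit value of this game converges in probability to $V(0,0)$.
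\end{thm}

\section{Preliminaries}

Let $f$ be continuous on a product of two simplices. By \cite{MZ}, the system
\[\phi=\cav_I\min(\phi,f),\qquad \phi=\vex_\two\max(\phi,f)\]
has a unique continuous solution $MZ(f)$. It is the largest continuous $\phi$, convex in the second variable, with $\phi\le\cav_I\min(\phi,f)$. Consequently,
\begin{equation}\label{mono}
f\le f'+\eps\quad\Longrightarrow\quad MZ(f)\le MZ(f')+\eps .
\end{equation}

By Kuhn's theorem we may describe strategies with private random variables. The event $\{h_t=h\}$ is the intersection of an event concerning the chain and the random variables of Player 1 with one concerning those of Player 2. This gives the following standard fact.

\medskip
\noindent{\bf (CI)} {\it Given $h_t$, the chain and the random variables of one player are independent of those of the other, and their conditional law depends only on their owner's strategy.}
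\medskip

A strategy of Player 1 is {\it non revealing} if $h_t$ is independent of $r$ for every $t$, whatever Player 2 does. The definition for Player 2 is symmetric, and both make sense for arbitrary initial laws. We use the following result as a black box.

\begin{thm}[{\cite[Theorem 2.2 and Propositions 5.8, 5.12, 5.16, 6.1]{GR}}]\label{GRthm}
Let both chains be recurrent and aperiodic. The $T$-stage game restricted to non revealing strategies has a value. It converges, uniformly in the initial laws, to a continuous function $\hat v^{M,N}(\lambda,\mu)$ of the laws of the classes. Moreover $v^{M,N}=MZ(\hat v^{M,N})$ on $\Delta(R)\times\Delta(S)$.
\end{thm}

The functions $u,u_I,u_\two,u_{I,\two}$ are $1$-Lipschitz in each variable, and the decoy envelopes preserve this property. Indeed, given $w\in W(\lambda)$, keeping its conditional laws on each class gives $w'\in W(\lambda')$ with $\|P_w-P_{w'}\|\le\|\lambda-\lambda'\|$. We denote by $\Lip$ the set of $1$-Lipschitz functions from $\Delta(A)$ to $[-1,1]$.

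If $|R|=1$, we extend $P_w$ to $w\in\nabla$ by $P_w=p+\sum_zw(z)(\delta_{\alpha_z}-p)$. Then $\E\|P_w-P_{w'}\|_2^2\le\|w-w'\|_2^2$. Since the finitely supported probabilities are dense in $\nabla$,
\begin{equation}\label{max}
D_If=\max_{w\in\nabla}\E f(P_w).
\end{equation}

Finally, by the Cauchy-Schwarz inequality, a martingale $(x_t)$ in $\Delta(Z)$ satisfies
\begin{equation}\label{var}
\frac1T\sum_{t=1}^T\E\|x_t-x_{t-1}\|\le\sqrt{|Z|/T}.
\end{equation}

\section{Examples and overview of the proof}

\noindent{\bf Example A: Constant labels.} If every $p_r$ and every $q_s$ is a Dirac mass, then $P_w$ and $Q_w$ are deterministic. All the functions inside $MZ$ in Theorem \ref{main} equal $u(\sum\lambda_rp_r,\sum\mu_sq_s)$, and the interval reduces to the value found in \cite{MZ}.

\medskip
In the other examples $|R|=|S|=1$ and $|A|=2$.

\medskip
\noindent{\bf Example B: The number of decoys.} Let $B$ be a singleton, $A=\{0,1\}$, $I=J=\{0,1\}^2$ and
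\[g(a,(i,i'),(j,j'))=ai(1-j)+i'(j-a)+j'(a-i).\]
Identify a law on $A$ with its mean $\pi$. If Player 1 plays with means $(\pi,\pi^2)$, or Player 2 with means $(\pi,\pi(1-\pi))$, the payoff is $\pi^2(1-\pi)$ whatever the opponent does. So $u(\pi)=\pi^2(1-\pi)$, and $\cav u(p)=p/4$ for $p\le1/2$. Expanding around $p$ gives
\[\E\,u(P_w)=p(1-p)\Big(p+(1-3p)\sum_zw(z)^2-(1-2p)\sum_zw(z)^3\Big).\]
We maximize by the symmetrization argument of Bollob\'as \cite{B}. If two weights vary with a fixed sum, the expression is affine in their product. So a maximizer of minimal support in $\Delta(\{1,\dots,n\})$ has all its positive weights equal, and
\[\inf_Mv^{M,N}=p(1-p)\,\sup_{n\ge1}\Big(p+\frac{1-3p}{n}-\frac{1-2p}{n^2}\Big).\]
For $p=1/4$ the best choice is $n=4$. The worst case is $27/512$, strictly between $u(p)=24/512$ and $\cav u(p)=32/512$. The optimal $n$ tends to infinity as $p$ increases to $1/3$. For $1/3\le p<1/2$ the worst case is $u(p)$. Information can then be almost worthless, although it has positive value when the state is constant.

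\medskip
\noindent{\bf Example C: Comparison with $\cav u$.} Keep $|B|=1$ and $A=\{0,1\}$. Suppose that an affine function lies above $u$ and touches it exactly at $c<c'$, and let $c<p<c'$. By \eqref{max}, $D_Iu=\cav u(p)$ if and only if some $P_w$ is supported by $\{c,c'\}$. Two positive weights produce at least three points in the support, and a single weight $w$ produces the points $(1-w)p$ and $(1-w)p+w$. So equality holds if and only if $c=(1-c'+c)p$. Unless $(c,c')=(0,1)$, the worst case is strictly below $\cav u(p)$ for all $p\in(c,c')$ with at most one exception.

\medskip
\noindent{\bf Example D: The order matters in \eqref{f2}.} Let $a,b,i,j,j'\in\{-1,1\}$, where Player 2 chooses $(j,j')$, and let $3g=iab+(ja+j'b)/2+1/4$. Identify laws with their means and take $p=q=1/4$. Then $3u(\pi,\chi)=\psi(\pi)\psi(\chi)$ with $\psi(\pi)=|\pi|-1/2$. The weights $w=0$ and $w=(1,0,\dots)$ give $\E\psi(P_w)=-1/4$ and $1/2$. Hence $D_\two u\le-|\psi|/12$ and $D_Iu\ge|\psi|/12$. As in Example C, no $P_w$ is supported by $\{-1/2,1/2\}$. By \eqref{max}, $D_ID_\two u<0<D_\two D_Iu$.

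\subsection*{Overview of the proof}

By \eqref{mono} and Theorem \ref{GRthm}, it is enough to bound $\hat v^{M,N}$ uniformly in $(\lambda,\mu)$. Decoys give bounds which hold for all chains, and this part is short.

The main task is to find a chain for which nothing is better than decoys. In each class it turns around a long cycle with pseudo-random labels, and it very rarely jumps to a random position. The belief about the starting position is a martingale, so it hardly moves during most turns. During such a turn, distinct starting positions produce sequences of labels which look independent. The belief about the current label is thus distributed over time like $P_w$, where $w$ is the belief about the starting position.

For \eqref{f2}, this must remain true when the opponent's chain is chosen afterwards and is tuned to the cycle. An orthogonality argument shows that a given sequence of tests can be correlated with only a bounded number of starting positions, and these carry little probability.

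\section{Decoy strategies}

Each statement of this section and of the next has a {\it mirror} version, obtained by exchanging the players.

Fix $w\in W(\lambda)$. Knowing his class $r$, Player 1 draws $\omega=(r,n)$ with probability $w(r,n)/\lambda_r$. He sets $\zeta^\omega=(k_t)_t$. For every other $z=(r',n')$ in the support of $w$, he simulates an independent stationary trajectory $\zeta^z$ in class $r'$. Write $\zeta=(\zeta^z)_z$, and let $P_t$ be the image of $w$ by the map sending $z$ to the label of $\zeta^z_t$. A {\it $w$-decoy strategy} plays at stage $t$ a mixed action which depends only on $P_t$ and $h_{t-1}$.

\begin{lem}\label{decoy}
Each $P_t$ has the law of $P_w$. A $w$-decoy strategy is non revealing, and against any $\tau$ it gives $\E g(a_t,b_t,i_t,j_t)=\E g(P_t,b_t,i_t,j_t)$.
\end{lem}
\begin{proof}
Given $\omega$, the $\zeta^z$ are independent stationary trajectories in their respective classes. This law does not depend on $\omega$. So $\omega$, which has law $w$, is independent of $\zeta$, and $P_t$ has the law of $P_w$. The actions are functions of $\zeta$, of $(l_t)$ and of independent lotteries. Hence $\omega$ is independent of $\zeta$, $(l_t)$ and the actions taken together. Since $r$ is a function of $\omega$ and $a_t$ is the label of $\zeta_t^\omega$, the other two assertions follow.
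\end{proof}

\begin{lem}\label{onestage}
If $\tau$ is non revealing, then for every $\sigma$ and $t$ the law of $(b_t,j_t)$ is $\mu\cdot y$ for some $y\in Y$.
\end{lem}
\begin{proof}
Let $y^{s,b}$ be the law of $j_t$ given the class $s$ and $b_t=b$ if $\mu_sq_s(b)>0$, and the law of $j_t$ otherwise. As $j_t$ is independent of the class, $\sum_bq_s(b)y^{s,b}$ is the law of $j_t$ for each $s$.
\end{proof}

Call a chain {\it memoryless} if its states are i.i.d. given the class. Both $\cM$ and $\cN$ contain memoryless chains of finite order.

\begin{pro}\label{lower}
Let $M\in\cM$ and $N\in\cN$.

\noindent (i) $\hat v^{M,N}\ge D_Iu_\two$.

\noindent (ii) If $M$ is memoryless, then $\hat v^{M,N}\ge u_{I,\two}$.
\end{pro}
\begin{proof}
Let $\tau$ be non revealing.

(i) Use the $w$-decoy strategy which plays an optimal action $x(P_t)$ of the game $u_\two(P_t,\mu)$. Conditionally on $\zeta$, Player 2 faces a fixed sequence of mixed actions. So $i_t$ is conditionally independent of $(b_t,j_t)$, and by Lemma \ref{onestage} the conditional law of $(b_t,j_t)$ is $\mu\cdot y$ with $y\in Y$. By Lemma \ref{decoy}, the expected payoff of each stage is at least $\E\,u_\two(P_w,\mu)$. Take the supremum over $w$.

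(ii) Let $x\in X$ be optimal in $u_{I,\two}(\lambda,\mu)$, and play $x^{r,a_t}$ at stage $t$. Given $r$, the pairs $(a_t,i_t)$ are i.i.d., and the law of $i_t$ does not depend on $r$. Hence the strategy is non revealing and $(a_t,i_t)$ is independent of $(i_1,\dots,i_{t-1})$. It is therefore independent of $(b_t,j_t)$. Its law is $\lambda\cdot x$, and Lemma \ref{onestage} concludes.
\end{proof}

\section{The worst chains}

The next proposition is the heart of the paper. It involves no game, and it is proved in the Appendix. Given $T_0$, we cut the stages into consecutive blocks of length $T_0$ and write $[t]$ for the first stage of the block containing $t$.

\begin{pro}\label{key}
For all $\eps>0$ and $T_0\ge1$, there exist $M\in\cM$ of finite order and a multiple $T_1$ of $T_0$ with the following property. Let $(k_t)$ be a stationary chain with matrix $M$, whose class $r$ has any law $\lambda$. Let $(\cH_t)_{t\ge0}$ be a filtration such that $\cH_0$ is independent of $(k_t)$ and each $\cH_t$ is independent of $r$. Let $\pi_t$ and $\pi_t^+$ be the laws of $a_t$ given $\cH_{t-1}$ and given $\cH_t$. Let $f_1,f_2,\dots$ be $\cH_0$-measurable random elements of $\Lip$, each taking finitely many values. Then for every multiple $T$ of $T_1$,
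\begin{align}
\frac1T\sum_{t=1}^T\E\|\pi_t^+-\pi_{[t]}\|&\le\eps,\label{ka}\\
\frac1T\sum_{t=1}^T\E f_t(\pi_t^+)&\le\frac1T\sum_{t=1}^T\E\big[D_If_t(\lambda)\big]+\eps.\label{kb}
\end{align}
\end{pro}

\begin{rem}\rm
Let $|R|=1$ and $f\in\Lip$. By publishing $\zeta_t$ at each stage, the owner of any chain keeps the public belief about his label distributed like $P_w$. By \eqref{kb}, for a suitable chain no disclosure policy gives a long-run average of $f$ above $D_If+\eps$. So $D_If$ is also the worst case for the persuasion problem of \cite{LS}, when the sender's utility is the function $f$ of the belief about the label.
\end{rem}

We apply Proposition \ref{key} twice. In the first application $M$ is chosen after $N$. For $\pi\in\Delta(A)$, consider the game in which Player 1 has a single state, Player 2 observes $N$, and the payoff is $g(\pi,b,i,j)$. Let $\varphi^N(\pi,\mu)$ be its non revealing limit value. The mirror of Proposition \ref{lower}, applied to this game, gives
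\begin{equation}\label{phi}
\varphi^N\le D_\two u\ \text{ for all }N,\qquad \varphi^N\le u_\two\ \text{ if $N$ is memoryless}.
\end{equation}

\begin{pro}\label{after}
For all $N\in\cN$ and $\eps>0$, there is $M\in\cM$ of finite order such that $\hat v^{M,N}\le D_I\varphi^N+4\eps$ on $\Delta(R)\times\Delta(S)$.
\end{pro}
\begin{proof}
The $T$-stage non revealing values of the auxiliary game are $1$-Lipschitz in $\pi$. By Theorem \ref{GRthm}, they therefore converge uniformly in $\pi$ and in the initial law of $(l_t)$. Choose $T_0$ for which they are within $\eps$ of $\varphi^N$, and take $M$ from Proposition \ref{key}.

Fix $(\lambda,\mu)$ and a non revealing $\sigma$, and let $\cH_t$ be generated by $h_t$. By (CI), $\pi_t$ is a function of $h_{t-1}$ determined by $\sigma$. We define it arbitrarily on histories excluded by $\sigma$. At the first stage $t$ of each block, Player 2 computes $\pi_t$ and the law of $l_t$ given $h_{t-1}$. During the block he plays an optimal strategy of the $T_0$-stage auxiliary non revealing game with these two parameters. By induction, the law of $s$ given the history remains $\mu$, so this strategy $\tau$ is non revealing.

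By (CI), conditionally on the history at the start of a block, Player 1 acts in this block like a player who randomizes independently of $(l_t)$. The conditional expectation of the average of $g(\pi_{[t]},b_t,i_t,j_t)$ over the block is thus at most $\varphi^N(\pi_{[t]},\mu)+\eps$. By (CI) again, $\E g(a_t,b_t,i_t,j_t)=\E g(\pi_t^+,b_t,i_t,j_t)$. For $T$ a multiple of $T_1$, we use \eqref{ka} twice and then \eqref{kb}:
\[\gamma_T(\sigma,\tau)\le\frac1T\sum_t\E\varphi^N(\pi_{[t]},\mu)+2\eps\le\frac1T\sum_t\E\varphi^N(\pi_t^+,\mu)+3\eps\le D_I\varphi^N(\lambda,\mu)+4\eps.\qedhere\]
\end{proof}

In the second application $M$ is chosen first.

\begin{pro}\label{before}
For every $\eps>0$, there is $M\in\cM$ of finite order such that $\hat v^{M,N}\le D_\two D_Iu+4\eps$ on $\Delta(R)\times\Delta(S)$ for all $N\in\cN$.
\end{pro}
\begin{proof}
Take $M$ from Proposition \ref{key} with $T_0=1$. Fix $N$, $(\lambda,\mu)$ and a non revealing $\sigma$. Choose $w\in W(\mu)$ with $\E D_Iu(\lambda,Q_w)\le D_\two D_Iu(\lambda,\mu)+\eps$. Player 2 builds his family of trajectories $\zeta$ with weights $w$, and the associated $Q_t\in\Delta(B)$. At stage $t$ he plays an optimal action of $u(\pi_t,Q_t)$, where $\pi_t$ is the law of $a_t$ given $h_{t-1}$. This is a decoy strategy, hence non revealing.

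Let $\cH_t$ be generated by $h_t$ and the whole of $\zeta$. By (CI), the law of $(k_t)$ given $\cH_t$ is its law given $h_t$. So Proposition \ref{key} applies, with the same $\pi_t$ and with $f_t=u(\cdot,Q_t)$. By the mirror of Lemma \ref{decoy}, the expected payoff of stage $t$ equals
\[\E g(\pi_t^+,Q_t,i_t,j_t)\le\E\,u(\pi_t,Q_t)+\E\|\pi_t^+-\pi_t\|\le\E f_t(\pi_t^+)+2\E\|\pi_t^+-\pi_t\|.\]
By \eqref{ka} and \eqref{kb}, $\gamma_T\le\E D_Iu(\lambda,Q_w)+3\eps$ when $T_1$ divides $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{mono} and Theorem \ref{GRthm}, each uniform bound on $\hat v^{M,N}$ yields the corresponding bound on $v^{M,N}$. By symmetry we need only prove the first equality of \eqref{f1}, the first equality of \eqref{f2}, and \eqref{f3}.

In \eqref{f1}, the inequality $\ge$ comes from Proposition \ref{lower}(i). The inequality $\le$ comes from Proposition \ref{after} and \eqref{phi}, with $N$ memoryless. In \eqref{f2}, the inequality $\le$ comes from Proposition \ref{after} and \eqref{phi}, and the inequality $\ge$ from the mirror of Proposition \ref{before}. Proposition \ref{lower}(ii) and its mirror show that any two memoryless chains form a saddle point with value $MZ(u_{I,\two})$, which proves \eqref{f3}. All the chains that we had to choose can be taken of finite order.

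It remains to show that the values form an interval. Let $M^\infty=\lim_tM^t$ and $M_\beta=(1-\beta)M+\beta M^\infty\in\cM$ for $\beta\in[0,1]$. A player who observes an $M_\beta$-chain can simulate an $M_{\beta'}$-chain with the same initial state. He uses a maximal coupling of the transitions when the two states agree, and independent transitions otherwise. At each stage the chains separate with probability at most $|\beta-\beta'|$. Since $M_\beta^t$ is a convex combination of $M^t$ and $M^\infty$, the time they need to meet again has a geometric tail, uniformly in $\beta,\beta'$. So they differ at any given stage with probability $O(|\beta-\beta'|)$. Playing an optimal strategy on the simulated chain, and arguing likewise for Player 2, we see that $\beta\mapsto v^{M_\beta,N_\beta}$ is Lipschitz. It joins $v^{M,N}$ to $MZ(u_{I,\two})$, so the set of values is connected.
\end{proof}

\section{Open Questions}

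Our worst chains are far from reversible. We do not know the infimum over reversible chains with nonnegative spectrum. In particular, with one informed player, one class and two labels, is it $\cav u(p)$?

Theorem \ref{universal} assumes a single class, because Player 1 learns how to produce decoys by watching his own chain. With several classes he never sees the dynamics of the other ones. What can he guarantee in that case without knowing $M$?

Finally, Theorem \ref{cycles} describes typical long cycles, but not extremal ones. We do not know what becomes of \eqref{f2} when periodic classes are admitted.

\section{Appendix}

\subsection{Proof of Proposition \ref{key}}

For $f\in\Lip$ and $d\ge1$, define $F:A^d\to[-1,1]$ by $F(c)=f(\frac1d\sum_{e=1}^d\delta_{c_e})$. If $c$ has i.i.d. coordinates of law $\pi$, a variance bound on each letter gives
\begin{equation}\label{bern}
|\E F(c)-f(\pi)|\le\sqrt{|A|/d}.
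\end{equation}

Let $Z=R\times\Z_n$, viewed as a subset of $R\times\N^*$, and put $(r,\theta)+j=(r,\theta+j)$. For a tuple $z=(z_1,z_2,\dots)$ of points of $Z$ and a map $\xi:Z\to A$, write $\alpha_z=(\alpha_{z_1},\alpha_{z_2},\dots)$ and $\xi(z+j)=(\xi(z_1+j),\xi(z_2+j),\dots)$. For $y\in\Delta(Z)$, let $Y_j(y)\in\Delta(A)$ be the image of $y$ by $\xi(\cdot+j)$.

We call $\xi$ {\it $(d,\eta)$-regular} if each $\xi(r,\cdot)$ takes its values in the support of $p_r$ and if, for every $z\in Z^{2d}$, the law of $\xi(z+j)$ for uniform $j\in\Z_n$ is within distance $\eta$ of the law of $\alpha_z$.

\begin{lem}\label{regular}
For fixed $d$ and $\eta>0$, the random map $\xi=(\alpha_z)_{z\in Z}$ is $(d,\eta)$-regular with probability tending to $1$ as $n\to\infty$.
\end{lem}
\begin{proof}
Fix $z\in Z^{2d}$ and $c\in A^{2d}$. The proportion of $j$ such that $\xi(z+j)=c$ has mean $\P(\alpha_z=c)$. It changes by at most $2d/n$ when one of the $n|R|$ letters of $\xi$ is changed. By the bounded differences inequality \cite{McD}, it deviates from its mean by more than $\eta'=\eta|A|^{-2d}$ with probability at most $2\exp(-n\eta'^2/(2|R|d^2))$. There are only $(n|R||A|)^{2d}$ pairs $(z,c)$.
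\end{proof}

\begin{lem}\label{bessel}
Let $\delta>0$, $d\ge|A|/\delta^2$, $C=|A|^d$, $\eta\le\delta^2/(4C)$ and $n\ge4Cd^2/\delta^3$, and let $\xi$ be $(d,\eta)$-regular. Let $y$ be a random element of $\Delta(Z)$ whose first marginal is almost surely $\lambda$, and such that $\E y$ gives mass at most $1/n$ to each point. Then for every deterministic family $(f_j)_{j\in\Z_n}$ in $\Lip$,
\[\frac1n\sum_j\E f_j(Y_j(y))\le\frac1n\sum_jD_If_j(\lambda)+5\delta.\]
\end{lem}
\begin{proof}
Equip the functions on $\Z_n\times A^d$ with the scalar product $\langle\phi,\phi'\rangle=\frac1n\sum_{j,c}\phi(j,c)\phi'(j,c)$. Let $F(j,\cdot)$ be associated with $f_j$ as in \eqref{bern}, so that $\langle F,F\rangle\le C$. For $z\in Z^d$ put
\[\phi_z(j,c)=\mathbf 1_{\{\xi(z+j)=c\}}-\P(\alpha_z=c).\]
For any $z,z'$, the sum $\sum_c\phi_z(j,c)\phi_{z'}(j,c)$ is a function of $(\xi(z+j),\xi(z'+j))$ with absolute value at most $2$. In particular $\langle\phi_z,\phi_z\rangle\le2$. If $z$ and $z'$ have no common entry, this function has mean zero under the law of $(\alpha_z,\alpha_{z'})$, by independence. Regularity then gives $|\langle\phi_z,\phi_{z'}\rangle|\le2\eta$.

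Call $z$ {\it bad} if $\langle\phi_z,F\rangle>\delta$. If $h\ge1$ bad tuples are pairwise disjoint, the Cauchy-Schwarz inequality applied to the sum of their $\phi_z$ gives
\[h^2\delta^2\le C(2h+2\eta h^2),\qquad\text{so that}\qquad h\le4C/\delta^2.\]
The entries of a maximal disjoint family of bad tuples thus form a deterministic set $Z_0$ of at most $4Cd/\delta^2$ points, which meets every bad tuple.

Given $y$, draw $z$ according to $y^{\otimes d}$. It meets $Z_0$ with probability at most $d\,\E y(Z_0)\le d|Z_0|/n\le\delta$. As $\langle\phi_z,F\rangle\le2$ always, we get $\E\langle\phi_z,F\rangle\le3\delta$. Taking $\alpha$ independent of $(y,z)$, this reads
\[\frac1n\sum_j\E F(j,\xi(z+j))\le\frac1n\sum_j\E F(j,\alpha_z)+3\delta.\]
Given $y$, the coordinates of $\xi(z+j)$ are i.i.d. with law $Y_j(y)$. Given $(y,\alpha)$, those of $\alpha_z$ are i.i.d. with law $P_y$. Apply \eqref{bern} on both sides, and note that $\E f_j(P_y)\le D_If_j(\lambda)$ because $y\in W(\lambda)$.
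\end{proof}

We now prove the proposition in four steps. We may assume $\eps<1$, and we put $\delta=\eps/10$.

\medskip
\noindent(1) {\it The chain.} By Lemma \ref{regular} we can choose $d,\eta,n,\xi$ as in Lemma \ref{bessel}, with in addition $\eta\le\delta p_r(a)$ whenever $p_r(a)>0$. The empirical law $\tilde p_r$ of $\xi(r,\cdot)$ then satisfies $\tilde p_r\le(1+\delta)p_r$. Hence $p_r=(1-\delta)\tilde p_r+\delta p'_r$ for some $p'_r\in\Delta(A)$.

Let $\ell$ be a multiple of $T_0$ with $T_0/\ell\le\delta$. We first define a reference chain on a set $K_0$. Its class $r$ contains {\it cyclic} states $(r,\theta)$, $\theta\in\Z_{n\ell}$, with label $\xi(r,\lfloor\theta/\ell\rfloor)$. It also contains one {\it extra} state with label $a$ for each $a$ in the support of $p'_r$. Let $\nu_r$ spread the mass $1-\delta$ uniformly on these cyclic states and give the masses $\delta p'_r(a)$ to these extra states. The label has law $p_r$ under $\nu_r$. Let $\Phi$ be the permutation of $K_0$ which adds $1$ to $\theta$ and fixes the extra states. It preserves each $\nu_r$.

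Choose a multiple $T_1$ of $n\ell$ with $|K_0|n\ell/T_1\le\delta^2$. At each stage the reference chain applies $\Phi$ with probability $1-\delta/T_1$, and otherwise draws a new state according to $\nu_r$.

Let $M$ be the following chain of finite order. A state is a class $r$ together with a word of length $T_1$ on the support of $p_r$, and its label is the last letter. The next letter is drawn from its conditional law given the $T_1$ previous labels in the stationary reference chain of class $r$, and the word is shifted. Each letter $a$ has conditional probability at least $\delta p_r(a)/T_1$, so each class is irreducible and aperiodic. Its invariant law is the law of $T_1$ consecutive labels of the reference chain. Thus $M\in\cM$, and the class together with any $T_1$ consecutive labels has the same law in both chains.

\medskip
\noindent(2) {\it A martingale.} It suffices to prove \eqref{ka} and \eqref{kb} for the averages over each successive window of $T_1$ stages. Fix such a window and number its stages $1,\dots,T_1$. Let $\mathcal G$ denote the original $\cH_0$, which is contained in all the $\sigma$-fields considered.

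From the class, the labels in the window and an independent lottery, we construct $\Theta\in K_0$ in class $r$ such that $(\Theta,a_1,\dots,a_{T_1})$ is distributed as the first state and the labels of the stationary reference chain. Then $\Theta$ has law $\nu=\sum_r\lambda_r\nu_r$ and is independent of $\mathcal G$. Let $c_t(k)$ be the label of $\Phi^{t-1}(k)$, and let $c_t(x)$ be the image of $x\in\Delta(K_0)$ by $c_t$. We have $\P(a_t\ne c_t(\Theta))\le\delta$.

Let $x_t$ be the law of $\Theta$ given $\cH_t$. This is a martingale, it gives mass $\lambda_r$ to each class $r$, and $\E[x_t|\mathcal G]=\nu$. Moreover,
\[\E\|\pi_t^+-c_t(x_t)\|\le2\delta,\qquad\E\|\pi_t-c_t(x_{t-1})\|\le2\delta.\]
Cut the window into {\it turns} of $n\ell$ stages. Each turn is a union of blocks of length $T_0$. For $t$ in the turn $\{t_0+1,\dots,t_0+n\ell\}$, put $\bar x_t=x_{t_0}$. By Jensen's inequality, $\E\|x_{t'}-x_{t_0}\|\le\E\|x_{t_0+n\ell}-x_{t_0}\|$ for $t_0\le t'\le t_0+n\ell$. By \eqref{var}, the average of the right-hand side over the turns is at most $\delta$. Therefore
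\begin{equation}\label{frozen}
\frac1{T_1}\sum_t\E\|\pi_t^+-c_t(\bar x_t)\|\le3\delta,\qquad\frac1{T_1}\sum_t\E\|\pi_{[t]}-c_{[t]}(\bar x_t)\|\le3\delta.
\end{equation}

\medskip
\noindent(3) {\it Proof of \eqref{ka}.} Along a cycle the label changes at most once every $\ell$ steps. Hence
\[\E\|c_t(\bar x_t)-c_{[t]}(\bar x_t)\|\le2\nu(c_t\ne c_{[t]})\le2T_0/\ell\le2\delta.\]
Together with \eqref{frozen}, this bounds the average in \eqref{ka} by $8\delta$.

\medskip
\noindent(4) {\it Proof of \eqref{kb}.} Condition on the values of $f_1,\dots,f_{T_1}$. This does not change the mean $\nu$ of the $x_t$. Fix a turn and $e\in\{0,\dots,\ell-1\}$, and consider the $n$ stages $t=t_0+1+e+j\ell$, $0\le j<n$. At these stages $c_t(r,\theta)=\xi(r,\lfloor(\theta+e)/\ell\rfloor+j)$.

Let $y\in\Delta(Z)$ be obtained from $x_{t_0}$ by sending each cyclic state $(r,\theta)$ to $(r,\lfloor(\theta+e)/\ell\rfloor)$, and by spreading the mass of the extra states of class $r$ uniformly over $\{r\}\times\Z_n$. Its first marginal is $\lambda$, and its mean gives mass $\lambda_r/n$ to each point of class $r$. Only the extra states make $c_t(x_{t_0})$ differ from $Y_j(y)$, so $\E\|c_t(x_{t_0})-Y_j(y)\|\le2\delta$.

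By Lemma \ref{bessel}, the average of $\E f_t(c_t(\bar x_t))-D_If_t(\lambda)$ over these $n$ stages is at most $7\delta$. We average over $e$, the turns and the values of the $f_t$, and we use \eqref{frozen}. This gives \eqref{kb}, with error $10\delta=\eps$.\hfill$\Box$

\subsection{Proof of Theorem \ref{universal}}

Player 1 will take his decoys from his own past. Choose probabilities $w_n$ on $\{1,\dots,n\}$ with $\E\,u_\two(P_{w_n})\to D_Iu_\two$. Put $t_1=1$ and $t_n=n^6|A|^{2n^2}$ for $n\ge2$. The strategy is defined by blocks. A block beginning at stage $t$ has rank $n=\max\{n':t_{n'}\le t\}$. It consists of $n$ stages where Player 1 plays a fixed action, followed by $n^2$ active stages.

Let $\tilde\nu$ be the empirical law of the words of length $n^2$ in $(a_1,\dots,a_{t-1})$, with an arbitrary convention if $n=1$. Player 1 draws $\omega$ according to $w_n$. He lets $\zeta^\omega$ be the word of his true labels at the active stages, and draws the $n-1$ other words $\zeta^z$ independently from $\tilde\nu$. At an active stage he computes the image $P$ of $w_n$ by the current letters of the $n$ words, and he plays an optimal action of $u_\two(P)$.

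Fix $M$ and $N$, and let $\nu$ be the law of $n^2$ consecutive labels of $M$. Both chains mix geometrically. In what follows, the constants depend on $M$ and $N$ but not on $\tau$. Each coordinate of $\tilde\nu$ has variance $O(n^2/t)$, so
\[\E\|\tilde\nu-\nu\|=O(|A|^{n^2}n/\sqrt t)=O(n^{-2}).\]
Condition on everything that happened before the block. After the $n$ idle stages, the law of the true word is within $O(1/n)$ of $\nu$, and the law of each label of Player 2 is within $O(1/n)$ of $q$. The pair $(\omega,\zeta)$ is independent of the chain of Player 2, and its law is within $n\|\tilde\nu-\nu\|+O(1/n)$ of $w_n\otimes\nu^{\otimes n}$.

If this law were exactly $w_n\otimes\nu^{\otimes n}$, we could replace the label of Player 1 by $P$ in the payoff, as in Lemma \ref{decoy}. Here $Y=\Delta(J)^B$, so the action played guarantees $u_\two(P)$ against any use of a label of law $q$. Hence each active stage has expected payoff at least $\E\,u_\two(P_{w_n})-O(1/n)$. The ranks tend to infinity, the proportion of idle stages tends to zero, and the block beginning at stage $t$ has length $o(t)$. The theorem follows.\hfill$\Box$

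\subsection{Proof of Theorem \ref{cycles}}

The power sums $\mathfrak s_k(w)=\sum_zw(z)^k$, $k\ge2$, are continuous on $\nabla$. They separate points, since they are the moments of $\sum_zw(z)^2\delta_{w(z)}$. The next lemma is a variant of Laraki's transfer of splittings \cite{L}, with a random map in place of a linear one.

\begin{lem}\label{transfer}
Let $x,x'\in\Delta(\{1,\dots,n\})$, and let $\tilde x$ be a random element of this simplex with mean $x$. On a larger probability space there is a random element $\tilde x'$ with mean $x'$ such that $\E|\mathfrak s_k(\tilde x')-\mathfrak s_k(\tilde x)|\le2(k-1)\|x-x'\|_\infty$ for all $k\ge2$.
\end{lem}
\begin{proof}
Assume $x\neq x'$, and write $(x'-x)^+=c\rho$ with $c>0$ and $\rho$ a probability. Define a random map $\phi$, independent of $\tilde x$, as follows. Independently of the others, each $z$ in the support of $x$ is sent with probability $e_z=(x(z)-x'(z))^+/x(z)$ to a point drawn from $\rho$, and is fixed otherwise. The image $\tilde x'$ of $\tilde x$ by $\phi$ has mean $\min(x,x')+c\rho=x'$.

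For $z\ne z'$ we have $\P(\phi(z)=\phi(z'))\le(e_z+e_{z'})\|\rho\|_\infty$. So two independent draws from $\tilde x$ are distinct and have the same image with probability at most $2\|\rho\|_\infty\sum_zx(z)e_z\le2\|x-x'\|_\infty$. Finally, $\mathfrak s_k(\tilde x')-\mathfrak s_k(\tilde x)$ is the probability, given $(\tilde x,\phi)$, that $k$ draws have the same image without being all equal. On this event the first draw collides with one of the $k-1$ others.
\end{proof}

\noindent{\it Proof of (a).} By uniqueness, $V=MZ(U)$ is invariant under permutations of the coordinates of $x$ and of $y$, and it is compatible with restriction to faces. It is thus a function on a dense subset of $\nabla\times\nabla$. By Section 3, $U$ extends continuously to $\nabla\times\nabla$. Let $V^+$ and $V^-$ be the upper and lower semicontinuous envelopes of $V$ on $\nabla\times\nabla$. We show that they agree by adapting the comparison argument of \cite{MZ}.

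Suppose that $\delta=\max(V^+-V^-)>0$. Among the maximizers, which form a compact set, choose $(w,w')$ maximizing $\mathfrak s_2(w)+\mathfrak s_2(w')$. Take pairs of finitely supported probabilities $(x_n,y_n)$ and $(x'_n,y'_n)$ in $\nabla\times\nabla$, both tending to $(w,w')$, along which $V$ tends to $V^+(w,w')$ and $V^-(w,w')$ respectively.

By the first equation of the system, there is $\tilde x_n$ with mean $x_n$ such that $V(x_n,y_n)=\E\min(V,U)(\tilde x_n,y_n)$. Lemma \ref{transfer} provides $\tilde x'_n$ with mean $x'_n$, and $V(x'_n,y'_n)\ge\E V(\tilde x'_n,y'_n)$ by concavity. Along a subsequence, the pair of decreasing rearrangements of $\tilde x_n$ and $\tilde x'_n$ converges in law. By Lemma \ref{transfer}, the limit is of the form $(\tilde w,\tilde w)$. Semicontinuity gives
\[V^+(w,w')\le\E\min(V^+,U)(\tilde w,w'),\qquad V^-(w,w')\ge\E V^-(\tilde w,w').\]
Subtracting, we find that almost surely $(\tilde w,w')$ is a maximizer of $V^+-V^-$ at which $V^+\le U$. In particular $\mathfrak s_2(\tilde w)\le\mathfrak s_2(w)$. But
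\[\E\|\tilde x_n^\downarrow-x_n\|_2^2\le\E\|\tilde x_n-x_n\|_2^2=\E\,\mathfrak s_2(\tilde x_n)-\mathfrak s_2(x_n)\longrightarrow\E\,\mathfrak s_2(\tilde w)-\mathfrak s_2(w)\le0.\]
Hence $\tilde w=w$, and $V^+\le U$ at $(w,w')$. Exchanging the players gives $V^-\ge U$ at the same point, which contradicts $\delta>0$. So $V$ extends continuously.

The uniform laws $\bar x$ and $\bar y$ on $n$ and $m$ points tend to $0$ in $\nabla$. For $x\in\Delta(\{1,\dots,n\})$, concavity and symmetry give $V(\bar x,\bar y)\ge V(x,\bar y)$. The second equation of the system gives $V(x,\bar y)\ge\min_yU(x,y)\ge\E D_\two u(P_x)$. Thus $V(0,0)\ge D_ID_\two u$, and the upper bound is symmetric.

\medskip
\noindent{\it Proof of (b).} The two initial positions are constant private types. Let $\xi$ and $\xi'$ be the label maps, and define $Y_j$ and $Y'_j$ from them as in Section 8.1. For beliefs $x,y$ on the types, put
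\[\bar u(x,y)=\frac1{nm}\sum_{j\in\Z_n}\sum_{j'\in\Z_m}u(Y_j(x),Y'_{j'}(y)).\]
As $\gcd(n,m)=1$, this is the average of $u(Y_{t-1}(x),Y'_{t-1}(y))$ over any $nm$ consecutive stages.

The limit value is $\bar V=MZ(\bar u)$, by the argument of \cite{MZ} applied to blocks of $nm$ stages. Indeed, fix $\tau$. At the start of a block, let $(x,y)$ be the laws of the types given the history and the outcomes of the previous lotteries of Player 1. With a type-dependent lottery he splits $x$ into $\tilde x$, so that $\E\min(\bar V,\bar u)(\tilde x,y)=\bar V(x,y)$. At each stage $t$ of the block he then plays optimally in $u(Y_{t-1}(\tilde x),Y'_{t-1}(y))$. If $y^+$ is the belief at the end of the block, his average payoff on the block is at least $\bar V(x,y)-\E\|y^+-y\|$. Moreover $\E\bar V(\tilde x,y^+)\ge\bar V(x,y)$ by convexity. By \eqref{var} the average error vanishes, uniformly in $\tau$. The argument for Player 2 is the same.

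If $\xi$ is $(d,\eta)$-regular, we apply \eqref{bern} twice as in Lemma \ref{bessel}, and obtain
\[\Big|\frac1n\sum_jf(Y_j(x))-\E f(P_x)\Big|\le2\sqrt{|A|/d}+\eta\qquad\text{for all }f\in\Lip\text{ and all }x.\]
The same holds for $\xi'$. By Lemma \ref{regular}, $\|\bar u-U\|_\infty$ tends to $0$ in probability. We conclude with \eqref{mono} and part (a).\hfill$\Box$

\end{document}
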